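# Exact Minimax Rates and a Normal Limit for the Difference Between Conditional Mean and Conditional Median

Claude

*Autonomous unpublished manuscript*

**Abstract**

The difference $\theta$ between a conditional mean and a conditional median can be much smoother than either of them. We find the exact minimax rate for estimating it at a point of $[0,1]^d$ when the median is $s$-Hölder, $\theta$ is $\gamma$-Hölder, and the conditional tails are of Pareto type with index $\alpha_0\ne2$ at that point. We assume that the conditional density is bounded below and Lipschitz in the response near the median. We also assume that the design density is bounded below and $s$-Hölder, and that the tail index is $\gamma$-Hölder. The conditional law may otherwise vary arbitrarily with the covariate. The rate is $n^{-1/\nu}$ if $d/s\le\nu$ and $n^{-2/(\nu+d/s)}$ otherwise, where $\nu=1/\kappa+d/\gamma$ and $\kappa\le1/2$ is an explicit function of the tail parameters. It beats the best rates for both the mean and the median exactly when $\nu<2+d/s$. If the Pareto approximation has a known polynomial rate, our estimator needs the smoothness parameters but not $\alpha_0$. An undersmoothed version then has a studentized normal limit, with finite or infinite variance, and loses only an arbitrarily slowly growing factor in the rate.

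*Key words and phrases:* Conditional skewness, heavy tail, minimax rate, normal limit

## 1 Introduction

Let $m(x)$ and $q(x)$ be the conditional mean and median of $Y$ given $X=x\in[0,1]^d$. Their difference $\theta=m-q$ measures local skewness. It is also the error made when a median regression is read as a mean regression. That reading is tempting with heavy tailed data, for which least absolute deviations estimators keep a normal limit; see Hall, Peng and Yao (2002).

Peng and Yao, building on Peng (2001), estimate $\theta(x_0)$ by pooling the observations near $x_0$. They subtract the sample median from a mean whose tails are extrapolated by extreme value theory. For a twice differentiable $m$ they obtain a normal limit with finite or infinite variance. They do not ask how accurately $\theta$ can be estimated.

This question differs from the one for $m$ or $q$, because $\theta$ does not change when a function of $X$ is added to $Y$. In a regression with independent, identically distributed errors, for instance, $\theta$ is constant however rough the regression function is. Pooling does not take advantage of this in general. A pooled mean averages the location with weights given by the design density. To first order, a pooled median multiplies these weights by the conditional density at the median. So the roughness of the location does not cancel.

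Suppose that $q$ has smoothness $s$ and $\theta$ has smoothness $\gamma$, and that the conditional distribution function satisfies, for $y\ge L$,

$$|1-F(y|x)-c_1(x)y^{-\alpha(x)}|+|F(-y|x)-c_2(x)y^{-\alpha(x)}|\le Ly^{-\alpha(x)-\beta}.\tag{1}$$

This is the tail condition of Peng and Yao, except that $c_1,c_2$ need not be smooth and $\beta=0$ is allowed. Put $\alpha_0=\alpha(x_0)$ and

$$\kappa=\min\Big\{\frac12,\frac{\alpha_0+\beta-1}{\alpha_0+2\beta}\Big\},\qquad \nu=\frac1\kappa+\frac d\gamma,\qquad \rho_n=\max\big\{n^{-1/\nu},\,n^{-2/(\nu+d/s)}\big\}.\tag{2}$$

Under conditions A1)–A4) below, and for $\alpha_0\neq2$, we show that $\rho_n$ is the minimax rate for $\theta(x_0)$, with no logarithmic gap. The first term would be present even if $q$ were known. The second is the price of a rough location, and it too depends on the tails. For $\beta>0$ we also give a normal confidence interval of nearly optimal length in both regimes.

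The closest results concern other targets and noise with finite variance. Wang, Brown, Cai and Levine (2008) and Shen, Gao, Witten and Han (2020) treat the variance function under a rough mean. Aronow and Lopatto (2026) treat a constant variance under a rough design. Kennedy, Balakrishnan, Robins and Wasserman (2024) treat conditional treatment effects. For $\kappa=1/2$, (2) agrees formally with their rate when one nuisance function has smoothness $s$ and the other has none. We know of no earlier minimax result for $\theta$.

Several of our tools are borrowed. Bias correction by pairs of observations is due to Robins, Li, Tchetgen Tchetgen and van der Vaart (2008), and the use of separate subsamples follows Newey and Robins (2018). Normal limits through undersmoothing appear in McClean, Balakrishnan, Kennedy and Wasserman (2024). The lower bound draws on the mixtures of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009), on moment matching as in Lepski, Nemirovski and Spokoiny (1999), and on tail perturbations as in Hall and Welsh (1984).

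Two constructions are specific to the present problem. The estimator pairs each resolution in the response with its own resolution in the covariate and its own tail threshold. The lower bound builds the density at the median as a product of independent factors, which allows exact moment matching under a uniform design.

Section 2 gives the estimator and the results, Section 3 compares the rates, and Section 4 contains the proofs.

## 2 Main Results

Fix $x_0\in[0,1]^d$, $s>0$, $\gamma\in(0,\infty]$, $\beta\ge0$ and $\alpha_0\in(1,2)\cup(2,\infty)$. Let $L$ be a constant that is sufficiently large in terms of these parameters. Let $\Sigma(s)$ consist of the functions on $[0,1]^d$ whose derivatives of order less than $s$ are bounded by $L$, those of the highest order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Let $\Sigma(\infty)$ consist of the constants in $[-L,L]$. The class $\mathcal P$ contains the laws of $(X,Y)$ such that:

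- A1) $X$ has a density $f\in\Sigma(s)$ with $f\ge1/L$;
- A2) $q\in\Sigma(s)$ and $\theta\in\Sigma(\gamma)$;
- A3) on $[q(x)-1/L,\,q(x)+1/L]$, $F(\cdot|x)$ has a density $g(\cdot|x)$ with values in $[1/L,L]$ and Lipschitz constant $L$;
- A4) (1) holds with $c_1,c_2\ge0$, $1/L\le c_1+c_2\le L$, $\alpha(\cdot)\in\Sigma(\gamma)$, $\alpha(\cdot)\ge1+1/L$ and $\alpha(x_0)=\alpha_0$.

No continuity in $x$ is required of $g$, $c_1$ or $c_2$. With $\beta=0$, A4) covers every law with $P(|Y|>y|X=x)\le(L-1)y^{-\alpha_0}$ for $y\ge L$.

The estimator rests on the following consequence of A2) and A3). For any $\hat q(x)$ near $q(x)$,

$$F(\hat q(x)|x)-\tfrac12+g(q(x)|x)\{m(x)-\hat q(x)-\theta(x)\}=O(|\hat q(x)-q(x)|^2).$$

The factor $g$ cannot be estimated consistently as a function of $x$. The product can nevertheless be estimated on average, from pairs of nearby observations.

We use four disjoint subsamples $I_0,\dots,I_3$ of independent observations. Let $n$ be the size of each, which affects no rate.

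**Tuning.** If $\beta=0$ we take $\alpha_0$ as known. If $\beta>0$, let $n_j$ count the $i\in I_0$ with $|X_i-x_0|\le n^{-\epsilon}$ and $|Y_i|>jn^{\epsilon}$, where $\epsilon=1/(2d+2L)$. In all tuning constants we then replace $\alpha_0$ by $\log_2(n_1/n_2)$, truncated to $[1+1/L,L]$.

Write $\rho=\rho_n$ and $\delta=n^{-s/(2s+d)}$, and let $J\ge0$ be the least integer with $2^{-J}\delta\le\rho$. Fix $\tau\in(0,1)$, with $\tau>s/d$ if $s<d$. For $0\le l\le J$ put

$$a_l=2^{\tau l}\rho,\qquad T_l=a_l^{-1/(\alpha_0+\beta-1)},\qquad w_l=2^{-l-1}/L.$$

Let $h_*$, $H$ and $h_l$ be the largest powers of two not exceeding $\delta^{1/s}$, $\rho^{1/\gamma}$ and $\min\{a_l^{1/s},h_*,H\}$, respectively.

Let $W$ be a dyadic cube of side $H$ containing $x_0$, let $N=nH^d$, and write $\langle\phi\rangle=H^{-d}\int_W\phi$. The vector $b(x)$ is an orthonormal basis, for this average, of the polynomials of degree less than $\gamma$. Its first entry is $1$, and $b=1$ if $\gamma=\infty$.

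Let $\Pi_l$ be the $L^2(dx)$ projection onto functions that are polynomials of degree at most $D$ on each dyadic cube of side $h_l$. Here $D$ is a fixed integer no smaller than $s$ or the degree of $b$. The kernel $\Pi_l(x,z)$ is $O(h_l^{-d})$ and vanishes unless $x$ and $z$ lie in the same cube.

**Pilot estimators.** On each dyadic cube $Q$ of side $h_*$, let $b_Q$ be a basis of the polynomials of degree less than $s$, orthonormal for the uniform law on $Q$. Let $\hat q$ on $Q$ be such a polynomial $P$ minimizing the norm of

$$\Psi_Q(P)=\frac1{nh_*^d}\sum_{i\in I_1,\,X_i\in Q}b_Q(X_i)\{I(Y_i\le P(X_i))-\tfrac12\}.$$

This is a variant of the estimator of Chaudhuri (1991). Let $\hat f$ be the projection density estimator from $I_1$ on the same piecewise polynomials, truncated to $[1/L,L]$.

**Tails.** Put $u_T(y)=\min\{(|y|-T)_+,T\}$ and $\lambda(x)=2^{1-\alpha(x)}$. Among the polynomials $P$ in the span of $b$ with $\sup_W|P|\le1$, let $\hat P_l$ minimize the norm of

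$$\Phi_l(P)=\frac1N\sum_{i\in I_1,\,X_i\in W}b(X_i)\{u_{2T_l}(Y_i)-P(X_i)u_{T_l}(Y_i)\}.$$

Let $\hat\lambda_l$ be $\hat P_l$ truncated to $[0,2^{-1/L}]$, and define

$$\psi_l(x,y)=\operatorname{sign}(y)\Big\{\min(|y|,T_l)+\frac{u_{T_l}(y)}{1-\hat\lambda_l(x)}\Big\}.$$

As in Peng (2001), the part beyond the threshold is extrapolated.

**The estimating equation.** Let $K_l(y)=I(|y|\le w_l)/(2w_l)$, $\Delta_0=K_0$, and $\Delta_l=K_l-K_{l-1}$ for $l\ge1$. For a coefficient vector $t$ and $x\in W$, put

$$R_l(x;t)=\frac1n\sum_{j\in I_2}\Pi_l(x,X_j)\frac{\psi_l(X_j,Y_j)-\hat q(X_j)-t^Tb(X_j)}{\hat f(X_j)},$$

$$Z_i(t)=I(Y_i\le\hat q(X_i))-\tfrac12+\sum_{l=0}^J\Delta_l(Y_i-\hat q(X_i))R_l(X_i;t),$$

$$S(t)=\frac1N\sum_{i\in I_3,\,X_i\in W}b(X_i)Z_i(t).$$

The function $S$ is affine, say $S(t)=S(0)-\hat\Gamma t$. We set $\hat t=\hat\Gamma^{-1}S(0)$, or $\hat t=0$ if $\hat\Gamma$ is singular. The estimator is $\hat\theta=\hat t^{\,T}b(x_0)$.

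**Theorem 1.** *Under A1)–A4), with $\alpha_0\ne2$:*

*(i)* $\displaystyle\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P(|\hat\theta-\theta(x_0)|>C\rho_n)=0.$

*(ii) There is $c>0$ such that*

$$\liminf_{n\to\infty}\inf_{\tilde\theta}\sup_{P\in\mathcal P}P(|\tilde\theta-\theta(x_0)|\ge c\rho_n)\ge\tfrac14,$$

*where the infimum is over all estimators. This remains true if $X$ is known to be uniform, $\alpha(\cdot)\equiv\alpha_0$ is known, and each $g(\cdot|x)$ is constant near the median.*

**Corollary 1.** *In the same sense and over the same class, the minimax rate is $\delta$ for $q(x_0)$ and $\max\{\delta,n^{-1/\nu}\}$ for $m(x_0)$. The latter is attained by $\hat q(x_0)+\hat\theta$.*

**Remark 1.** *If $\nu<2+d/s$, then $\rho_n=o(\delta)$, so the difference can be estimated faster than either of its terms. If $\nu\le2+d/s$, the conditional mean can be estimated at the classical rate $\delta$ of Stone (1980), even when the variance is infinite.*

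For interval estimation we shrink one bandwidth. Let $\ell_n\to\infty$ with $\ell_n\le\log n$. Replace $h_0$ by the largest power of two such that $nh_0^d\le\min\{1,n\rho^{d/s}\}/\ell_n$, and put

$$\hat s^2=\frac1{N^2}\sum_{i\in I_3,\,X_i\in W}\{b(x_0)^T\hat\Gamma^{-1}b(X_i)Z_i(\hat t)\}^2.$$

**Theorem 2.** *Suppose A1)–A4) hold with $\beta>0$ and $\alpha_0\ne2$. With this choice of $h_0$, uniformly over $\mathcal P$,*

$$\frac{\hat\theta-\theta(x_0)}{\hat s}\xrightarrow{d}N(0,1)\qquad\text{and}\qquad \hat s=O_p(\ell_n^{1/2}\rho_n).$$

**Remark 2.** *The interval $\hat\theta\pm z\hat s$ is computed in the same way for finite and infinite variance, and on both sides of the boundary $d/s=\nu$. Its length is optimal up to the factor $\ell_n^{1/2}$. Indeed, the proof of Theorem 1(ii) gives two mixtures, as close in total variation as we wish, under which the values of $\theta(x_0)$ differ by a multiple of $\rho_n$. An interval with uniform coverage above $1/2$ must contain both values with probability bounded away from zero.*

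**Remark 3.** *The procedure uses $s,\gamma,\beta$ and $L$, and we do not address adaptation to them. We make no claim for $\alpha_0=2$ or for a design density rougher than $q$.*

## 3 Comparison of Rates

Table 1 evaluates the exponents of Theorem 1 and Corollary 1 for $d=1$ and $\beta=1/2$. An entry $r$ stands for the rate $n^{-r}$. The third column is the best rate for the mean when $\theta$ is no smoother than $q$.

| $s$ | $q$ | $m$ ($\alpha_0=\frac32$, $\gamma=s$) | $m$ ($\alpha_0=\frac32$, $\gamma=2$) | $\theta$ ($\alpha_0=\frac32$, $\gamma=2$) | $\theta$ ($\alpha_0=3$, $\gamma=2$) |
|---|---|---|---|---|---|
| 1/8 | 1/10 | 2/21 | 1/10 | 2/11 | 4/21 |
| 1/4 | 1/6 | 2/13 | 1/6 | 2/7 | 4/13 |
| 1/2 | 1/4 | 2/9 | 1/4 | 1/3 | 2/5 |
| 2 | 2/5 | 1/3 | 1/3 | 1/3 | 2/5 |

Table 1: Minimax exponents.

For $\gamma=\infty$, so that $\theta$ and the tail index are constant, the rate is $\max\{n^{-\kappa},n^{-2/(1/\kappa+d/s)}\}$. The second term is the square of the rate for the mean when $\gamma=s$. For $\alpha_0\neq2$, the rate equals $n^{-1/2}$ exactly when $\alpha_0>2$ and $s\ge d/2$.

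## 4 Proofs

We take $n$ large. All implied constants and all $O_p$ and $o_p$ terms are uniform over $\mathcal P$.

If $\beta>0$, then (1) gives
$$P(|Y|>2y|x)/P(|Y|>y|x)=2^{-\alpha(x)}\{1+O(y^{-\beta})\},$$
and the counts $n_1,n_2$ have means of order at least $n^{1/2}$. So the estimate of $\alpha_0$ has error $O_p(n^{-c})$ for some $c>0$. The exponents defining $\rho$ and $T_l$ are Lipschitz in $\alpha_0$, so these quantities change by a factor $1+o_p(1)$. The arguments below use the tuning constants only up to bounded factors. We therefore condition on $I_0$ and write them with the true $\alpha_0$.

Put $\sigma_l^2=a_l^{2-1/\kappa}$, $k_l=nh_l^d$ and $k_*=\min\{1,n\rho^{d/s}\}$. Note that $1\le\sigma_l\le\sigma_0$. Checking the two cases in (2) gives

$$Nk_*\rho^{1/\kappa}\asymp1,\qquad \frac1N\le\frac{\sigma_0^2}N\le\frac{\sigma_0^2}{Nk_*}\asymp\rho^2,\qquad\delta^2\le\rho.\tag{3}$$

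If $J>0$, then $2^J\le2\delta/\rho$ and $a_J\le2\delta$. So in all cases

$$2^J(\delta^2+a_J^2+N^{-1})\to0.\tag{4}$$

We also have

$$\sum_{l=0}^J(2^l/k_l)^{1/2}\lesssim k_*^{-1/2}.\tag{5}$$

To see this, use $1/k_l\lesssim1/(na_l^{d/s})+\delta^2+N^{-1}$. The last two terms are handled by (4). If $s<d$, the first term gives a convergent geometric series, since $\tau d/s>1$. If $s\ge d$, then $na_l^{d/s}\ge n\rho\gtrsim1/\rho\gtrsim2^J$.

**Lemma 1.** *The event $\mathcal E=\{\sup|\hat q-q|\le w_0\}$ has probability tending to one, and*

$$\sup_xE\big[I(\mathcal E)\{(\hat q-q)^2(x)+(\hat f-f)^2(x)\}\big]\lesssim\delta^2.$$

*Proof.* The estimator $\hat f$ has bias $O(h_*^s)$ and variance $O(1/(nh_*^d))$ before truncation, which gives its bound.

For $\hat q$, let $\bar\Psi_Q=E\Psi_Q$ and $\zeta_Q=\sup_P|\Psi_Q(P)-\bar\Psi_Q(P)|$. Over a uniformly bounded VC-subgraph class, the supremum of a centered sum of $k$ i.i.d. terms has $p$-th moment $O(k^{p/2})$ for each $p\ge2$; see van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1). Apply this given the number of points in $Q$, which is binomial with mean of order $\delta^{-2}$. It gives $E\zeta_Q^p\lesssim\delta^p$ for each $p$. Taking $p$ large shows that $\max_Q\zeta_Q=o_p(1)$.

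Let $P^*$ be a Taylor polynomial of $q$ on $Q$, so that $|P^*-q|\lesssim\delta$ and $|\bar\Psi_Q(P^*)|\lesssim\delta$. The minimizing property gives $|\bar\Psi_Q(\hat q)|\lesssim\delta+\zeta_Q$. Write $\hat q-P^*=z^Tb_Q$. By A1), A3) and $|\hat q-P^*|\lesssim|z|$,

$$z^T\{\bar\Psi_Q(\hat q)-\bar\Psi_Q(P^*)\}\gtrsim h_*^{-d}\int_Q|\hat q-P^*|\min\{|\hat q-P^*|,w_0\}\gtrsim|z|\min\{|z|,1\}.$$

Thus $\min\{1,\sup_Q|\hat q-q|\}\lesssim\delta+\zeta_Q$, which proves both claims. □

**Lemma 2.** *Treat $\hat\lambda_l$ as fixed and put $B_l=\sup_{x\in W}|E\{\psi_l(x,Y)|X=x\}-m(x)|$. Then $E\{\psi_l^2(x,Y)|X=x\}\lesssim\sigma_l^2$ on $W$. Averaging over $I_1$, we have $EB_l^2\lesssim a_l^2$.*

*Proof.* Drop the index $l$. On $W$, $|\alpha(x)-\alpha_0|$ is at most a negative power of $n$. So $y^{-\alpha(x)}\asymp y^{-\alpha_0}$ for $1\le y\le4T$. Since $|\psi(x,y)|\lesssim\min(|y|,T)$, its conditional second moment is $O(T^{2-\alpha_0})=O(\sigma^2)$ if $\alpha_0<2$, and $O(1)$ if $\alpha_0>2$.

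Put $G_T(x)=\int_T^{2T}y^{-\alpha(x)}dy$, so that $G_{2T}=\lambda G_T$. By (1),

$$E\{u_T(Y)I(Y>0)|x\}=c_1(x)G_T(x)+O(T^{1-\alpha(x)-\beta}),\tag{6}$$

and likewise for $Y<0$ with $c_2$. The same holds at the thresholds $2^jT$, uniformly in $j\geq0$. Now $|y|=\min(|y|,T)+\sum_{j\ge0}u_{2^jT}(y)$. Summing the geometric series gives

$$B\lesssim a+T^{1-\alpha_0}\sup_W|\hat\lambda-\lambda|.\tag{7}$$

Let $\zeta$ be the supremum of $|\Phi(P)-E\Phi(P)|$ over the admissible $P$. As $\Phi$ is affine in $P$, we have $E\zeta^2\lesssim\sigma^2/N\lesssim\rho^2\le a^2$. By (6),

$$E\Phi(P)=\langle bf(c_1+c_2)G_T(\lambda-P)\rangle+O(a).$$

The Taylor polynomial $P^*$ of $\lambda$ at $x_0$ is admissible and is within $O(\rho)$ of $\lambda$ on $W$. The minimizing property therefore gives

$$|\langle bf(c_1+c_2)G_T(\hat P-P^*)\rangle|\lesssim a+\zeta.$$

The weight $f(c_1+c_2)G_T$ is of exact order $T^{1-\alpha_0}$ throughout $W$. Hence $T^{1-\alpha_0}\sup_W|\hat P-P^*|\lesssim a+\zeta$, and (7) completes the proof. □

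*Proof of Theorem 1(i).* Work on $\mathcal E$. Let $E_1$ denote expectation given $I_0,I_1$, and $E_2$ expectation given $I_0,I_1,I_2$. Let $t_*^Tb$ be the Taylor polynomial of $\theta$ at $x_0$. It equals $\theta(x_0)$ at $x_0$ and is within $O(\rho)$ of $\theta$ on $W$. When $\hat\Gamma$ is invertible,

$$\hat t-t_*=\hat\Gamma^{-1}S(t_*).\tag{8}$$

Put $v=q-\hat q$ and $\varepsilon^2=\langle v^2+(\hat f-f)^2\rangle$. Lemma 1 gives $E\{\varepsilon^2I(\mathcal E)\}\lesssim\delta^2$. Let $D_l(x)=E_1\{\Delta_l(Y-\hat q(x))|X=x\}$ and $\bar g=\sum_lD_l$. Then $\bar g(x)$ is the average of $g(\cdot|x)$ over $[\hat q(x)-w_J,\hat q(x)+w_J]$. By A3),

$$|D_l|\lesssim2^{-l},\qquad E_1\{\Delta_l^2(Y-\hat q(x))|x\}\lesssim2^l,\qquad F(\hat q(x)|x)-\tfrac12+\bar gv=O(v^2+2^{-J}|v|).\tag{9}$$

*Bias.* Write $R_l=R_l(\cdot;t_*)$ and $r_l=E_1R_l$. Then

$$r_l=\Pi_l\big[(f/\hat f)\{v+O(\rho+B_l)\}\big].$$

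The projection $\Pi_l$ is bounded on $L^1(W)$, $L^2(W)$ and $L^\infty(W)$. It reproduces $\hat q$, and $|\Pi_lq-q|\lesssim h_l^s\le a_l$. So

$$\langle|r_l-v|\rangle\lesssim a_l+B_l+\varepsilon^2,\qquad\langle r_l^2\rangle^{1/2}\lesssim a_l+B_l+\varepsilon.\tag{10}$$

We have $E_1S(t_*)=\langle bf\{F(\hat q|\cdot)-\frac12+\sum_lD_lr_l\}\rangle$. Hence (9), (10), Lemma 2, (3) and $\tau<1$ give

$$|E_1S(t_*)|\lesssim\varepsilon^2+2^{-J}\varepsilon+\sum_l2^{-l}(a_l+B_l)=O_p(\rho).\tag{11}$$

*Fluctuations.* The part of $S(t_*)$ involving $I(Y_i\le\hat q(X_i))-\frac12$ has conditional variance $O(1/N)=O(\rho^2)$. The remainder is $\sum_l\Xi_l$, where

$$\Xi_l=\frac1N\sum_{i\in I_3,\,X_i\in W}b(X_i)\Delta_l(Y_i-\hat q(X_i))R_l(X_i).$$

Put $e_{lj}=\psi_l(X_j,Y_j)-\hat q(X_j)-t_*^Tb(X_j)$. Its second moment given $X_j$ is $O(\sigma_l^2)$, so the conditional variance of $R_l(x)$ is $O(\sigma_l^2/k_l)$. By (9),

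$$E_1|\Xi_l-E_2\Xi_l|^2\lesssim\frac{2^l}NE_1\langle R_l^2\rangle\lesssim\frac{2^l}N\Big\{\langle r_l^2\rangle+\frac{\sigma_l^2}{k_l}\Big\}.\tag{12}$$

Since $\Pi_l$ is symmetric,

$$E_2\Xi_l=\frac1N\sum_{j\in I_2,\,X_j\in W}\Pi_l(bfD_l)(X_j)\,\frac{e_{lj}}{\hat f(X_j)},$$

and therefore

$$E_1|E_2\Xi_l-E_1\Xi_l|^2\lesssim4^{-l}\sigma_l^2/N.\tag{13}$$

Take square roots in (12) and (13) and sum over $l$. By (10), Lemma 2 and (3)–(5), the sum is

$$O_p\Big(\frac{2^{J/2}(\delta+a_J)}{\sqrt N}+\frac{\sigma_0}{\sqrt{Nk_*}}+\frac{\sigma_0}{\sqrt N}\Big)=O_p(\rho).$$

Together with (11), this gives $S(t_*)=O_p(\rho)$.

*The matrix.* The matrix $\hat\Gamma$ has the form $\sum_l\Xi_l$ with $e_{lj}$ replaced by $b(X_j)^T$. Since $\Pi_lb=b$, we get $E_1\hat\Gamma=\Gamma+O(\varepsilon)$, where $\Gamma=\langle bb^Tf\bar g\rangle$ has eigenvalues in $[L^{-2},L^2]$. Bounds (12) and (13) apply with $\langle r_l^2\rangle$ and $\sigma_l^2$ replaced by constants. By (3)–(5), $\hat\Gamma=\Gamma+o_p(1)$. The result follows from (8). □

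*Proof of Theorem 1(ii).* Let $X$ be uniform.

*A family of conditional laws.* Let $p_0(y)=c_0\min\{1,|y/4|^{-1-\alpha_0}\}$ be a probability density. Define

$$\varphi_1(y)=c_0\{I(|y|\le1)-\tfrac13I(1<|y|\le4)\},\qquad\varphi_3(y)=T^{-2}\{I(2T<y\le3T)-I(T<y\le2T)\}.$$

Here $T=\rho^{-1/(\alpha_0+\beta-1)}$ if $\alpha_0<2$, and $T=4$ if $\alpha_0>2$. Let $\varphi_2$ be an odd step function supported on $1<|y|\le4$, with $\int_0^\infty\varphi_2=c_0$ and $\int_0^\infty y\varphi_2(y)\,dy=0$. For $G\in[1,2]$ and $|A|,|M|\le4c\rho$, with $c$ small, put

$$p_{G,A,M}=p_0+(G-1)\varphi_1+A\varphi_2+M\varphi_3.\tag{14}$$

This is a density lying between $p_0/2$ and $3p_0$. Its mean is $M$. On $[-1,1]$ its distribution function is $\frac12+c_0(Gy-A)$, so its median is $A/G$ and A3) holds.

For $\alpha_0<2$, the term $M\varphi_3$ changes the tail only on $(T,3T)$, and by at most $|M|/T\le4cT^{-\alpha_0-\beta}$. For $\alpha_0>2$, it changes nothing beyond $12\le L$. So A4) holds with $\alpha(\cdot)\equiv\alpha_0$. In both cases

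$$\rho^2\int\varphi_3^2/p_0\lesssim\rho^{1/\kappa}.\tag{15}$$

Let $\chi_0$ be smooth and supported in $[-1,1]^d$, with $0\le\chi_0\le\chi_0(0)=1$. Put $\chi(x)=\chi_0((x-x_0)/\rho^{1/\gamma})$, or $\chi\equiv1$ if $\gamma=\infty$. Let $W_0$ be the part of its support in $[0,1]^d$.

It suffices to find two priors on $\mathcal P$ with two properties. First, $\theta(x_0)$ is constant under each, and the two values differ by a multiple of $c\rho$. Second, the squared Hellinger distance between the resulting laws of the sample is $O(c^2)+o(1)$. For small $c$ their total variation distance is then at most $1/2$, and Le Cam's inequality gives the claim.

*The case $d/s\le\nu$.* Take $G=1$, $A=0$ and $M=\pm c\rho\chi$. Then $q=0$ and $\theta=\pm c\rho\chi\in\Sigma(\gamma)$. By (15), the squared Hellinger distance is $O(c^2n\rho^{d/\gamma+1/\kappa})=O(c^2)$.

*The case $d/s>\nu$.* Put $h=\rho^{1/s}\le\rho^{1/\gamma}$. Then $k=nh^d$ is a negative power of $n$. Fix an integer $K\geq2$ with $nk^K\to0$.

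Let $\{\phi_z:z\in h\mathbb Z^d\}$ be a partition of unity formed by translating and rescaling one smooth function. Choose it so that, on each grid cell, only the $\phi_z$ at its $2^d$ corners are nonzero.

Let $\mathcal L$ be the Legendre polynomial of degree $K+1$ on $[1,2^{2^{-d}}]$, normalized so that $|\mathcal L|\le1$. Under the prior with sign $\pm$, the pairs $(G_z,\eta_z)$ are independent, $G_z$ is uniform on this interval, $\eta_z\in\{-1,1\}$, and

$$E_\pm(\eta_z|G_z)=\pm\mathcal L(G_z).$$

Since $\eta_z^2=1$, orthogonality gives

$$E_+G_z^i\eta_z^j=E_-G_z^i\eta_z^j\qquad(0\le i\le K,\ j\ge0).\tag{16}$$

On the other hand, $E_\pm(\eta_z/G_z)=\pm\mu$ with $\mu=E\{\mathcal L(G_z)/G_z\}$. Rodrigues' formula and integration by parts show that $\mu\ne0$, because the $(K+1)$-th derivative of $1/y$ has constant sign on the interval.

For $x\in W_0$, let $G(x)$ be the product of the $G_z$ over the corners of the cell containing $x$. Let $G(x)=1$ elsewhere. Under the prior $\pm$, the conditional density is (14) with

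$$q(x)=c\rho\chi(x)\sum_z\phi_z(x)\frac{\eta_z}{G_z},\qquad A=Gq,\qquad M=q\mp c\rho\mu\chi.$$

The median is $q$, which lies in $\Sigma(s)$ for small $c$. The difference is $\theta=\mp c\rho\mu\chi\in\Sigma(\gamma)$. So both priors are supported in $\mathcal P$, and their values of $\theta(x_0)$ differ by $2c|\mu|\rho$.

Two facts drive the comparison.

- Each denominator $G_z$ in $q(x)$ cancels against a factor of $G(x)$. So $G(x)$ and $A(x)$ are polynomials in the pairs $(G_z,\eta_z)$, of degree at most one in each $G_z$.
- $E_\pm M(x)=0$ for every $x$, because $\sum_z\phi_z=1$.

Condition on the design. Responses outside $W_0$ have density $p_0$ under both priors. Join two design points in $W_0$ if their cells share a corner. Different connected components involve disjoint sets of pairs $(G_z,\eta_z)$, so their responses are independent. The conditional squared Hellinger distance is thus at most the sum of the squared distances for the components.

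A component with one point contributes zero, by (16) and the two facts above.

For a component with $2\le j\le K$ points, expand the product of the $j$ densities (14). The terms without a factor $\varphi_3$ have the same expectation under both priors, by (16). The remaining terms are bounded by a multiple of

$$c\rho\sum_{i=1}^j|\varphi_3(y_i)|\prod_{i'\ne i}p_0(y_{i'}).$$

Both mixture densities are at least $2^{-j}\prod_ip_0(y_i)$. By (15), the component contributes $O(c^2\rho^{1/\kappa})$. The expected number of such components is $O(n\rho^{d/\gamma}k)$.

A component with more than $K$ points contributes at most $2$, and the expected number of these is $O(nk^K)=o(1)$.

The design has the same law under both priors. Averaging over it bounds the squared Hellinger distance by

$$O(c^2n^2\rho^{d/\gamma+d/s+1/\kappa})+o(1)=O(c^2)+o(1).\qquad\square$$

*Proof of Corollary 1.* Lemma 1 and Theorem 1(i) give the upper bounds $\delta$ and $\delta+\rho$. If $d/s>\nu$, then $\rho\le n^{-s/d}\le\delta$. So $\delta+\rho\asymp\max\{\delta,n^{-1/\nu}\}$ in all cases.

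The first construction above, with $\rho$ replaced by $n^{-1/\nu}$, is valid for every $s$ and has $m=\theta$. It gives the lower bound $n^{-1/\nu}$ for $m(x_0)$. For the lower bound $\delta$, use (14) with $T=4$, $G=1$ and $A=M=\pm c\delta\chi_0((x-x_0)/\delta^{1/s})$. Then $m=q$, $\theta=0$, and the squared Hellinger distance is $O(c^2n\delta^{2+d/s})=O(c^2)$. □

*Proof of Theorem 2.* Write $\ell=\ell_n$. Now $k_0\asymp k_*/\ell\to0$, and $\sigma_0^2/(Nk_0)\asymp\ell\rho^2$ by (3). The new $h_0$ is smaller than the old one, so (11) and (13) remain valid. The only bound that changes is (12) for $l=0$, which becomes $O_p(\ell\rho^2)$. We still have $\hat\Gamma=\Gamma+o_p(1)$. Hence $\hat t-t_*=O_p(\ell^{1/2}\rho)$ and

$$\hat\theta-\theta(x_0)=\sum_{i\in I_3}(V_i-E_2V_i)+o_p(\ell^{1/2}\rho),\tag{17}$$

where

$$V_i=N^{-1}I(X_i\in W)\,\omega(X_i)\Delta_0(Y_i-\hat q(X_i))R_0(X_i),\qquad\omega=b(x_0)^T\Gamma^{-1}b.$$

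Put $s_n^2=\sum_iE_2V_i^2$. By A1) and A3), $s_n^2\asymp N^{-1}\langle\omega^2R_0^2\rangle$, which is $O_p(\ell\rho^2)$. Also $\sum_i(E_2V_i)^2\lesssim|E_2\Xi_0|^2/n=o_p(\rho^2)$.

*A lower bound on $s_n$.* The polynomial $\omega$ satisfies $\langle\omega^2\rangle\asymp1$ and has gradient $O(1/H)$ on $W$. So $|\omega|\gtrsim1$ on a dyadic subcube $W'$ of side comparable to $H$.

Let $(u,\pi)=(T_0,T_0^{-\alpha_0})$ if $\alpha_0<2$, and $(u,\pi)=(1,1)$ if $\alpha_0>2$. Then $u^2\pi=\sigma_0^2$. Call $j\in I_2$ large if $X_j\in W'$ and $|e_{0j}|\ge c'u$, for a small constant $c'>0$. Given $X_j\in W'$, this has probability at least a multiple of $\pi$. For $\alpha_0<2$ this follows from (1) and $\beta>0$, and for $\alpha_0>2$ it follows from A3). By (3),

$$Nk_0\pi\asymp\rho^{-1/\kappa}\pi/\ell\to\infty,\tag{18}$$

since $\rho^{-1/\kappa}\pi$ equals $T_0^{2\beta}$ or $\rho^{-2}$, respectively.

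In particular, the number of large indices is binomial with a diverging mean of order at least $N\pi$. A large index shares its cube of side $h_0$ with another point of $I_2$ with probability $O(k_0)=o(1)$. So, with probability tending to one, at least a multiple of $N\pi$ large indices are alone in their cubes. On each such cube,

$$\int R_0^2=\frac{\Pi_0(X_j,X_j)e_{0j}^2}{n^2\hat f^2(X_j)}\gtrsim\frac{u^2}{n^2h_0^d},$$

because $\Pi_0(x,x)\ge h_0^{-d}$. Summing gives $\langle\omega^2R_0^2\rangle\gtrsim\sigma_0^2/k_0$. Thus $s_n^2\gtrsim\ell\rho^2$ with probability tending to one.

*Lyapunov's condition.* Take $p=3$ if $\alpha_0<2$, and $2<p<\min\{\alpha_0,3\}$ otherwise. Then $E_1(|e_{0j}|^p|X_j)\lesssim u^p\pi$. The number of points of $I_2$ in a cube is binomial with mean $O(k_0)=o(1)$, so its $p$-th moment is $O(k_0)$. Hence $E_1|R_0(x)|^p\lesssim k_0^{1-p}u^p\pi$. By (18),

$$s_n^{-p}\sum_iE_2|V_i|^p=O_p\big((Nk_0\pi)^{1-p/2}\big)=o_p(1).$$

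Given $I_0,I_1,I_2$, the $V_i$ are i.i.d. So $\sum_i(V_i-E_2V_i)/s_n\xrightarrow{d}N(0,1)$ and $\sum_iV_i^2/s_n^2\xrightarrow{p}1$.

*The standard error.* The quantity $\hat s$ is the Euclidean norm of the vector with entries

$$N^{-1}I(X_i\in W)\,b(x_0)^T\hat\Gamma^{-1}b(X_i)Z_i(\hat t),\qquad i\in I_3.$$

We pass from this vector to $(V_i)$ in three steps.

First, replace $\hat t$ by $t_*$. By the second moment bounds used for $\hat\Gamma$, the change has norm

$$|\hat t-t_*|\;O_p\Big(\sum_l\{2^l(1+k_l^{-1})/N\}^{1/2}\Big)=o_p(\ell^{1/2}\rho).$$

Second, delete from $Z_i(t_*)$ the indicator term and the levels $l\ge1$. Since (12) was obtained by bounding second moments, the change has norm $O_p(\rho)$.

Third, replace $\hat\Gamma$ by $\Gamma$. The change has norm $o_p(\ell^{1/2}\rho)$.

Hence $\hat s/s_n\xrightarrow{p}1$, and (17) gives the normal limit. Every step holds along any sequence of laws in $\mathcal P$, which gives uniformity. □
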